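\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\sect}{sect}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\LARGE\textbf{Asymptotically maximal regions of convergence of the Pad\'e iterations for the matrix sector function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quotation}
\noindent\textbf{Abstract} The $[k/m]$ Pad\'e iteration for the matrix $p$-sector function is known to converge when all eigenvalues satisfy $|1-\lambda^p|<1$. For all $p\ge2$ and $k+m\ge1$ we extend this result, with its error bound, to an explicit region which is strictly larger whenever $k,m\ge1$. In the variable $1-\lambda^p$, the conformal radius of this region at the origin is optimal up to a factor $220^{1/(k+m)}$, and we obtain the exact limiting domain of convergence about the origin along every ray of the Pad\'e table. For $k=m\ge1$ and $p\ge3$ we also prove convergence in the sector $|\arg\lambda^p|<\theta_p$, where $\tan(\theta_p/2)=p\tan(\theta_p/p)$. This angle exceeds $133^\circ$ and is the largest one valid for all $m$.

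\noindent\textbf{Keywords:} matrix sector function; matrix $p$th root; Pad\'e iteration; Halley's method; Schwarzian derivative
\newline\noindent{\small\textbf{AMS subject classifications} 65F60; 41A21; 30C55}
\end{quotation}

\section{\textbf{Introduction}}

Fix an integer $p\ge2$ and put $\nu=1/p$. If $A^p$ has no eigenvalues in $(-\infty,0]$, the sector function of the matrix $A$ is $\sect_p(A)=A(A^p)^{-\nu}$, where the power is the principal one \cite{hig}. The case $p=2$ is the matrix sign function.

Let $k,m\ge0$ be integers with $n:=k+m+1\ge2$. The $[k/m]$ Pad\'e approximant of $(1-t)^{-\nu}$ is $P/Q$, where
\begin{equation}\label{PQ}
P(t)=\sum_{j=0}^k\frac{(-k)_j(\nu-m)_j}{j!\,(-k-m)_j}t^j,\qquad
Q(t)=\sum_{j=0}^m\frac{(-m)_j(-\nu-k)_j}{j!\,(-k-m)_j}t^j
\end{equation}
and $(a)_j$ is the rising factorial. Laszkiewicz and Zi\k{e}tak \cite{lz} proposed to compute $\sect_p(A)$ by the matrix version of the iteration
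\begin{equation}\label{it}
x_{l+1}=h(x_l):=x_l\,\frac{P(1-x_l^p)}{Q(1-x_l^p)}.
\end{equation}
The iterations with $k=m$ are called principal, and $k=m=1$ is Halley's method. The residuals $t_l=1-x_l^p$ satisfy $t_{l+1}=f(t_l)$, where
\[
f(t)=1-(1-t)\bigl(P(t)/Q(t)\bigr)^p .
\]
The following result was conjectured in \cite{lz} and proved by Karp and Lin \cite{kl}, in both cases for $k\ge m-1$. The whole family was treated by Gomilko, Karp, Lin and Zi\k{e}tak \cite{gklz}; see also \cite{ggz,zie}.

\begin{theorem}\label{old}
If $|t_0|<1$, then $|t_l|\le|t_0|^{n^l}$.
\end{theorem}

Karp and Lin also sharpened this bound, in the same disc. The larger explicit regions that we know of concern special members of the family. For $p=2$ and $k\in\{m-1,m\}$, Kenney and Laub \cite{ken} proved convergence wherever the sign function is defined. For general $p$, Iannazzo \cite{ian} proved that Halley's method converges if $|\arg x_0^p|<\pi/2$. The iterations $[1/0]$, $[0/1]$ and $[0/2]$ correspond to the inverse Newton, Newton and Chebyshev methods, whose regions are studied in \cite{gh,ian,guo,guo19}.

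Our purpose is to go beyond the disc throughout the Pad\'e table, and to find how far one can go. Let $\DD$ be the open unit disc and $\Pi=\CC\setminus[1,\infty)$, so that $\sect_p(x_0)$ is defined exactly when $t_0\in\Pi$. For $0\le\tau<1$ and $t\in\Pi$ put
\begin{equation}\label{E}
E_\tau(t)=\frac{s-1}{s+1}\left(\frac{s+\tau}{s-\tau}\right)^{\tau},\qquad
s=s(t)=\sqrt{\frac{1-\tau^2t}{1-t}},
\end{equation}
with principal powers, and put $E_1(t)=t$. Functions of this kind are familiar from the asymptotics of Jacobi polynomials with varying parameters \cite{msv,gs}. We prove in Theorem~\ref{main} that, for $t_0\in\Pi$ and $l\ge1$, one may replace $|t_0|$ in Theorem~\ref{old} by
\[
\min\bigl\{|t_0|,\ 50^{1/n}|E_\tau(t_0)|\bigr\},\qquad \tau=\frac{|k-m+\nu|}{n}.
\]
This strictly enlarges the region whenever $k,m\ge1$. (We claim no improvement for the three low-order methods just mentioned.) Theorem~\ref{opt} shows that the region and the rate are asymptotically exact as $n\to\infty$. Theorem~\ref{sector} gives the largest sector in which all principal iterations converge. It extends the half-plane theorem of \cite{ian} to every order and to the optimal angle.

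\section{\textbf{Main Results}}

Throughout, we write
\[
\mu=|k-m+\nu|,\qquad
\alpha=\frac{k!\,m!\,(1+\nu)_k(1-\nu)_m}{(n-1)!\,n!},\qquad
\phi(t)=(1-t)^\nu\frac{P(t)}{Q(t)}.
\]
To treat both halves of the Pad\'e table at once, we set
\[
(\sigma,q,\psi)=
\begin{cases}
(\nu,\ Q,\ \phi),& k\ge m,\\
(-\nu,\ P,\ 1/\phi),& k<m.
\end{cases}
\]
Thus $f=1-\phi^p=1-\psi^{1/\sigma}$. The first lemma collects known facts (cf.\ \cite{kl,gklz}), including Theorem~\ref{old}. We give a short proof, whose last step is the positivity argument of \cite{kl}.

\begin{lemma}\label{basic}
The zeros of $q$ are simple and lie in $(1,\infty)$, and
\begin{equation}\label{dpsi}
\psi'(t)=-\sigma n\alpha\,\frac{t^{n-1}(1-t)^{\sigma-1}}{q(t)^2},\qquad t\in\Pi.
\end{equation}
Moreover, $f(t)=\alpha t^n+O(t^{n+1})$, and $|f(t)|\le|t|^n$ in $\DD$. In particular $\alpha\le1$.
\end{lemma}

\begin{proof}
Let $b=\min(k,m)$. Reversing the sum in \eqref{PQ} shows that $u^bq(1/u)$ is a multiple of the Jacobi polynomial $P_b^{(\mu,-\sigma)}(1-2u)$, whose zeros are simple and lie in $(0,1)$.

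By Euler's transformation, $Q$ and $(1-t)^\nu P$ both solve the hypergeometric equation with parameters $(-m,-\nu-k;-k-m)$. Its exponents at the origin are $0$ and $n$, so $\phi=1+O(t^n)$. Now $\phi'=(1-t)^{\nu-1}N/Q^2$, where $N=(1-t)(P'Q-PQ')-\nu PQ$ has degree at most $n-1$. Hence $N$ is a monomial, and the leading coefficients in \eqref{PQ} give $N=-\nu n\alpha t^{n-1}$. This proves \eqref{dpsi} and the expansion of $f$, and shows that $P$ and $Q$ are coprime.

The series $H=n\alpha t^{n-1}/q^2=\sum H_jt^j$ has nonnegative coefficients. The rational function $R=(1-t)^{-\sigma}\psi$ has no poles in $\overline\DD$ and satisfies $(1-t)R'-\sigma R=-\sigma H$. Writing $R=\sum w_j(\sigma)_jt^j/j!$, we obtain
\[
w_0=1,\qquad (1+\sigma)_j(w_j-w_{j+1})=j!\,H_j,\qquad w_j\to0 .
\]
So $0\le w_j\le1$. If $\sigma=\nu$, then $P/Q=R$ has nonnegative coefficients. If $\sigma=-\nu$, then $1-R$ has nonnegative coefficients and $|1-R(t)|\le1-(1-|t|)^\nu<1$ in $\DD$, so $P/Q=1/R$ is again holomorphic in $\DD$ with nonnegative coefficients. In the two cases $f'=H\,(P/Q)^{p\mp1}$. Therefore $|f(t)|\le f(|t|)<1$ in $\DD$, and Schwarz's lemma applies.
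\end{proof}

For $0\le\tau\le1$ define
\[
\Omega_\tau=\{t\in\Pi:|E_\tau(t)|<1\},\qquad
c_\tau=\tfrac14(1+\tau)^{1+\tau}(1-\tau)^{1-\tau}.
\]
Note that $\Omega_0=\Pi$, that $\Omega_1=\DD$, and that $c_\tau$ increases from $1/4$ to $1$.

\begin{lemma}\label{conf}
The function $E_\tau$ maps $\Omega_\tau$ conformally onto $\DD$, and
\begin{equation}\label{Eint}
E_\tau(t)=c_\tau\,t\,\exp\int_0^t\frac{s(u)-1}{u}\,du,\qquad t\in\Pi .
\end{equation}
If $\tau<1$, then $|E_\tau(t)|<|t|$ for $0<|t|<1$.
\end{lemma}

\begin{proof}
For $\tau=1$ we have $s\equiv1$ and there is nothing to prove. Let $\tau<1$. Then $s$ maps $\Pi$ conformally onto $\{\re s>0\}\setminus(0,\tau]$, with inverse $t=(s^2-1)/(s^2-\tau^2)$. Differentiation of \eqref{E} gives $tE_\tau'/E_\tau=s$ and $E_\tau'(0)=c_\tau$, which proves \eqref{Eint}.

On the boundary, $|E_\tau|=1$ if $\re s=0$ or $s=\infty$, while for $0<s\le\tau$
\[
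\log|E_\tau|=2\bigl(\tau\artanh(s/\tau)-\artanh s\bigr)\in(0,+\infty].
\]
Hence each component of $\Omega_\tau$ is mapped properly onto $\DD$. Since $E_\tau$ has only one zero, which is simple, there is one component and the degree is one.

Finally, $\log s=\sum_{j\ge1}(1-\tau^{2j})t^j/(2j)$. So $E_\tau(t)/t$ has positive Taylor coefficients by \eqref{Eint}, and it tends to $1$ as $t\uparrow1$ by \eqref{E}.
\end{proof}

From now on $\tau=\mu/n\in(0,1)$, and we abbreviate
\[
E=E_\tau,\qquad c=c_\tau,\qquad \rho(t)=50^{1/n}|E(t)|,\qquad D=\{t\in\Pi:\rho(t)<1\}.
\]
By Lemma~\ref{conf}, $50^{1/n}E$ maps $D$ conformally onto $\DD$. The conformal radius of $D$ at $0$ is therefore $R_D=50^{-1/n}/c$.

\begin{lemma}\label{alpha}
We have $e^{-1/12}\le\alpha/c^n\le2\pi$.
\end{lemma}

\begin{proof}
Put $a=k+\frac{1+\nu}2$, $b=m+\frac{1-\nu}2$ and $J(y)=\Gamma(y+\frac{1-\nu}2)\Gamma(y+\frac{1+\nu}2)$. Then $a+b=n$, $|a-b|=\mu$, and
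\begin{equation}\label{cn}
c^n=\frac{a^{2a}b^{2b}}{(a+b)^{2(a+b)}},\qquad
\alpha=\frac{\sin\pi\nu}{\pi\nu}\,\frac{J(a)J(b)}{(n-1)!\,n!}.
\end{equation}
The concavity of $\Gamma'/\Gamma$ gives $(\Gamma'/\Gamma)(y+\frac12)>\int_y^{y+1}\Gamma'/\Gamma=\log y$. Hence $\Gamma(y+\frac12)(e/y)^y$ increases on $(0,\infty)$ from $\sqrt\pi$ to $\sqrt{2\pi}$. By log-convexity and the duplication formula,
\begin{align*}
J(y)&\ge\Gamma(y+\tfrac12)^2\ge\pi(y/e)^{2y},\\
J(y)&\le\Gamma(y+\tfrac14)\Gamma(y+\tfrac34)=2^{-2y}\sqrt{2\pi}\,\Gamma(2y+\tfrac12)\le2\pi(y/e)^{2y}.
\end{align*}
It remains to use $2/\pi\le\sin(\pi\nu)/(\pi\nu)\le1$ and Stirling's bounds
\[
2\pi(n/e)^{2n}\le(n-1)!\,n!\le2\pi(n/e)^{2n}e^{1/(6n)}.\qedhere
\]
\end{proof}

The main step is an estimate of the approximation error that is uniform in $k$, $m$, $p$ and $t\in D$. We use the Liouville--Green method \cite[Chapter~6]{olv} and control its error term by univalence. Let $\{g,\xi\}=(g''/g')'-\frac12(g''/g')^2$ denote the Schwarzian derivative. We need three classical theorems on holomorphic functions $g$; see \cite{neh1,dur}.
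\begin{itemize}
\item[(K)] (Kraus, Nehari) If $g$ is univalent in $\re\xi>0$, then $|\{g,\xi\}|\le\frac32(\re\xi)^{-2}$.
\item[(N)] (Nehari) If $g'\ne0$ and $|\{g,\xi\}|\le\pi^2/(2r^2)$ in a disc of radius $r$, then $g$ is univalent there.
\item[(B)] (Bieberbach) If $g$ is univalent in a disc of radius $r$, then $|g''/g'|\le4/r$ at its centre.
\end{itemize}

\begin{lemma}\label{key}
For $t\in D$ we have $|1-\psi(t)|\le27\nu\,|E(t)|^n$.
\end{lemma}

\begin{proof}
\emph{Step 1: change of variable.} For $\eta:=\re\xi>0$ put
\[
t(\xi)=E^{-1}(e^{-2\xi/n}),\qquad F(\xi)=1-\psi(t(\xi)).
\]
By Lemma~\ref{basic}, $F$ is holomorphic and $F'\ne0$. Write $E^{-1}(\zeta)=\zeta e^{\ell(\zeta)}$ with $\ell$ holomorphic in $\DD$. Then $L(\xi)=-2\xi/n+\ell(e^{-2\xi/n})$ is a branch of $\log t(\xi)$, and $L'=-2/(ns)$ by \eqref{Eint}. The function $L$ is univalent, because its value determines $t$, hence $e^{-2\xi/n}$, and hence $\xi$.

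The function $\psi$ is a quotient of two solutions of a hypergeometric equation with exponent differences $n,\nu,\mu$ at $0,1,\infty$. Schwarz's formula \cite[Chapter~V]{neh2} states that
\[
\{\psi,t\}=\frac{1-n^2}{2t^2}+\frac{1-\nu^2}{2(1-t)^2}+\frac{1-n^2-\nu^2+\mu^2}{2t(1-t)} .
\]
As $\mu=n\tau$, it follows that
\[
\{\psi,\log t\}=t^2\{\psi,t\}-\frac12=-\frac{n^2s^2}{2}+\frac{(1-\nu^2)\,t}{2(1-t)^2}.
\]
Since $t(\xi)\notin[1,\infty)$, the function $G=\bigl((1+e^{L/2})/(1-e^{L/2})\bigr)^{1/2}$ maps the right half-plane into itself. By the Schwarz--Pick lemma, $|G'/G|\le1/\eta$. Also $(G'/G)^2=tL'^2/(4(1-t)^2)$. The chain rule for the Schwarzian now gives
\[
\{F,\xi\}=-2(1+\varepsilon),\qquad
\varepsilon=-(1-\nu^2)(G'/G)^2-\tfrac12\{L,\xi\},
\]
and (K), applied to $L$, yields
\begin{equation}\label{eps}
|\varepsilon(\xi)|\le\frac7{4\eta^2}.
\end{equation}

\emph{Step 2: the decaying solution.} The function $Y=F\,(-F'/2)^{-1/2}$ satisfies $Y''=-\frac12\{F,\xi\}Y=(1+\varepsilon)Y$. Now $F$ is a power series in $e^{-2\xi/n}$ with leading term $\kappa e^{-2\xi}$, where $\kappa=\sigma\alpha/c^n$. Hence $Y^2=\kappa e^{-2\xi}u^2$, where $u$ is holomorphic,
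\[
u''-2u'=\varepsilon u,\qquad\text{and}\qquad u\to1,\quad u'\to0\quad\text{as }\eta\to\infty .
\]
Integrating twice along a horizontal ray, we get
\[
u'(\xi)=-\int_0^\infty e^{-2y}(\varepsilon u)(\xi+y)\,dy,\qquad
u(\xi)=1+\int_0^\infty\frac{1-e^{-2y}}2\,(\varepsilon u)(\xi+y)\,dy .
\]
Gronwall's inequality and \eqref{eps} give
\begin{equation}\label{u}
|u(\xi)|\le e^{7/(8\eta)},\qquad |u'(\xi)|\le\frac7{8\eta^2}\,e^{7/(8\eta)}.
\end{equation}

\emph{Step 3: return to $F$.} Every point of $D\setminus\{0\}$ is of the form $t(\xi)$ with $e^{-2\eta}=|E(t)|^n<1/50$, so that $\eta>1.95$. In the disc of radius $0.9$ about such a $\xi$, \eqref{eps} gives
\[
|1+\varepsilon|\le1+\frac{7}{4(1.05)^2}<2.6<\frac{\pi^2}{4(0.9)^2}.
\]
By (N) and (B), $|F''(\xi)/F'(\xi)|\le40/9$. Differentiating $Y^2=-2F^2/F'$, we find
\[
4F=-(Y^2)'-Y^2\frac{F''}{F'}=\kappa e^{-2\xi}\left(2u^2-2uu'-u^2\frac{F''}{F'}\right).
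\]
Hence, by \eqref{u},
\[
|F(\xi)|\le|\kappa|\,e^{-2\eta}\,e^{7/(4\eta)}\left(\frac12+\frac7{16\eta^2}+\frac{10}9\right)
\le2.46\cdot1.73\,|\kappa|\,|E(t)|^n .
\]
Finally, $|\kappa|\le2\pi\nu$ by Lemma~\ref{alpha}, and $2\pi\cdot2.46\cdot1.73<27$.
\end{proof}

We can now extend Theorem~\ref{old}.

\begin{theorem}\label{main}
Let $p\ge2$, $k,m\ge0$ and $n=k+m+1\ge2$. If $t_0=1-x_0^p\in\DD\cup D$, then the iteration \eqref{it} is well defined, converges to $\sect_p(x_0)$, and satisfies
\begin{equation}\label{bound}
|1-x_l^p|\le\Bigl(\min\bigl\{|t_0|,\ 50^{1/n}|E(t_0)|\bigr\}\Bigr)^{n^l},\qquad l\ge1.
\end{equation}
If $k,m\ge1$, then $R_D>1$, so that $\DD\cup D$ is strictly larger than $\DD$.
\end{theorem}

\begin{proof}
By Lemma~\ref{key}, $|1-\psi|\le0.54/p$ in $D$. So $\psi$ has neither zeros nor poles there, $Q\ne0$ in $D$, and
\[
|f|=|1-\psi^{\pm p}|\le(1-0.54/p)^{-p}-1\le(0.73)^{-2}-1<1\quad\text{in }D.
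\]
Since $f$ has a zero of order $n$ at the origin, Schwarz's lemma in the variable $50^{1/n}E$ gives $|f|\le\rho^n$ in $D$. Together with Lemma~\ref{basic}, this proves \eqref{bound} for $l=1$. Then $t_1\in\DD$, and Lemma~\ref{basic} gives \eqref{bound} for all $l\ge1$.

The map $h$ commutes with multiplication by $p$th roots of unity, so to identify the limit we may assume $x_0=(1-t_0)^\nu$. On the connected set $\DD\cup D$ we have $\phi^p=1-f$, $|f|<1$ and $\phi(0)=1$. Hence $\phi=(1-f)^\nu$ there, and by induction $x_l=(1-t_l)^\nu\to1$.

The inequality $R_D>1$ means that $50c^n<1$. By \eqref{cn}, $c^n$ decreases in each of $k$ and $m$, so it suffices to take $k=m=1$. In that case $c\le c_{1/6}<0.26$, and $50(0.26)^3<1$.
\end{proof}

\textbf{Remark.} The refinement in \cite{kl} multiplies the bound of Theorem~\ref{old} by the factor $\bigl((|t_0|+\alpha)/(1+\alpha|t_0|)\bigr)^{(n^l-1)/(n-1)}$. For fixed $k,m$ and very small $t_0$ the result is smaller than \eqref{bound}. However, its $n^l$th root tends to $|t_0|$ as $n\to\infty$. By Lemma~\ref{conf}, \eqref{bound} is therefore the better bound at each fixed $t_0\in\DD\setminus\{0\}$ for large $n$, provided that $|k-m|/n$ stays away from $1$.

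\medskip

We next show that Theorem~\ref{main} is asymptotically exact. Write $f^{\circ l}$ for the $l$th iterate of $f$, and let $\mathcal A_{km}=\{t\in\CC:f^{\circ l}(t)\to0\}$ be the full set of convergence. As the basin of an attracting fixed point, it is open, and the convergence is uniform on its compact subsets.

\begin{theorem}\label{opt}
Let $p\ge2$, $n\ge2$ and $K=220^{1/(n-1)}$.
\begin{itemize}
\item[(a)] If $t_0\in D$ and $\rho=\rho(t_0)$, then for all $l\ge1$
\[
K^{-(1+\rho)/(1-\rho)}\,\rho\ \le\ |t_l|^{1/n^l}\ \le\ \rho .
\]
\item[(b)] Every simply connected domain $W$ with $0\in W\subset\mathcal A_{km}$ has conformal radius at most $KR_D$ at $0$.
\item[(c)] Let $(k,m)$ run through a sequence with $n\to\infty$ and $|k-m|/n\to\tau_*\in[0,1]$. Call a domain $W\ni0$ admissible if each of its compact subsets lies in $\mathcal A_{km}$ for all but finitely many terms. Then $W$ is admissible if and only if $W\subset\Omega_{\tau_*}$.
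\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{alpha} and $c\ge1/4$ give $R_D^{1-n}/\alpha\le50c^{n-1}/\alpha\le200e^{1/12}<220$. Thus
\begin{equation}\label{rad}
\alpha^{-1/(n-1)}\le KR_D .
\end{equation}
By Lemma~\ref{basic},
\begin{equation}\label{lead}
f^{\circ l}(t)=\alpha^{(n^l-1)/(n-1)}\,t^{n^l}\,(1+O(t)).
\end{equation}

(a) We have $f'=n\alpha t^{n-1}P^{p-1}/Q^{p+1}$ and $f(\infty)\in\{1,\infty\}$, so the only critical value of $f$ in $\DD$ is $0$. Let $U$ be the component of $f^{-1}(\DD)$ that contains $\DD\cup D$. Then $U\setminus f^{-1}(0)$ is a finite connected covering of $\DD\setminus\{0\}$, and so is conformally a once-punctured disc. Hence $0$ is the only zero of $f$ in $U$, and the only zero of $f^{\circ l}$ in $D$.

It follows that $v=\log\rho-n^{-l}\log|f^{\circ l}|$ extends to a harmonic function in $D$. It is nonnegative by \eqref{bound}. By \eqref{rad}, \eqref{lead} and $\alpha\le1$,
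\[
v(0)=-\log R_D-\frac{1-n^{-l}}{n-1}\log\alpha\le\log K .
\]
Harnack's inequality in the variable $50^{1/n}E$ gives $v(t_0)\le\frac{1+\rho}{1-\rho}\log K$, as required.

(b) Let $\gamma:\DD\to\mathcal A_{km}$ be any holomorphic map with $\gamma(0)=0$, and let $0<r<1$. For large $l$ we have $|f^{\circ l}(\gamma(\zeta))|\le1$ on $|\zeta|\le r$. Cauchy's estimate and \eqref{lead} give $\alpha^{(n^l-1)/(n-1)}(r|\gamma'(0)|)^{n^l}\le1$. Letting $l\to\infty$ and then $r\to1$, we obtain
\begin{equation}\label{gam}
|\gamma'(0)|\le\alpha^{-1/(n-1)}.
\end{equation}
Now take for $\gamma$ a Riemann map onto $W$ and use \eqref{rad}.

(c) By \eqref{Eint}, $\rho\to|E_{\tau_*}|$ locally uniformly in $\Pi$. So $\Omega_{\tau_*}$ and its subdomains containing $0$ are admissible, by Theorem~\ref{main}.

Suppose that $W$ is admissible and $W\not\subset\Omega_{\tau_*}$. Then $W$ contains a disc $\Delta$ centred on $\partial\Omega_{\tau_*}$, and $W'=\Omega_{\tau_*}\cup\Delta$ is an admissible hyperbolic domain. Let $\gamma:\DD\to W'$ be a universal covering with $\gamma(0)=0$. The map $E_{\tau_*}^{-1}$ lifts through $\gamma$ to a self-map of $\DD$ fixing $0$. This lift is not a rotation, because $W'\ne\Omega_{\tau_*}$. Hence $r|\gamma'(0)|>1/c_{\tau_*}$ for some $r<1$. For all but finitely many terms, \eqref{gam} applies to $\zeta\mapsto\gamma(r\zeta)$. This is a contradiction, since $\alpha^{-1/(n-1)}\to1/c_{\tau_*}$ by Lemma~\ref{alpha}.
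\end{proof}

\textbf{Remark.} The limiting domain is the disc of Theorem~\ref{old} only when $\tau_*=1$, that is, when $\min(k,m)=o(n)$. When $k/m\to1$ it is $\Pi$, which corresponds to the whole domain of the sector function.

\medskip

For the principal iterations one can also treat starting values of arbitrary modulus. Put
\[
\beta(\theta)=2\arctan\bigl(\nu\tan(\theta/2)\bigr)\quad(0\le\theta<\pi),\qquad \beta(\pi)=\pi .
\]

\begin{lemma}\label{angle}
Let $k=m\ge1$ and $r(z)=P(1-z)/Q(1-z)$. Then $r(y)>0$ for $y>0$. If also $0<\theta<\pi$, then $r(ye^{i\theta})$ is finite and nonzero, and
\[
-\beta(\theta)\le\arg r(ye^{i\theta})<0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}, $r(z)=\lambda_0+\sum_{j=1}^m\lambda_j/(z+z_j)$ with $z_j>0$, and
\begin{equation}\label{ode}
zr'(z)+\nu r(z)=\nu n\alpha\,\frac{(1-z)^{2m}}{Q(1-z)^2}.
\end{equation}
Comparing the two sides at $z=-z_j$ and at $\infty$ shows that all $\lambda_j$ are positive. Fix $y>0$. Put $u_0=0$, $w_0=\lambda_0$, and $u_j=y/(y+z_j)$, $w_j=\lambda_j/(y+z_j)$ for $j\ge1$. Then
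\begin{equation}\label{rep}
r(ye^{i\theta})=\sum_{j=0}^m\frac{w_j}{1-u_j+u_je^{i\theta}},\qquad
\sum_{j=0}^mw_j\Bigl(1-\frac{u_j}\nu\Bigr)=r(y)+\frac{yr'(y)}\nu\ge0,
\end{equation}
where the inequality comes from \eqref{ode}. In particular $\im r(ye^{i\theta})<0$.

Let $\beta=\beta(\theta)$ and $S=\sin^2(\theta/2)$. The definition of $\beta$ gives
\[
1+\frac{\sin(\theta-\beta)}{\sin\beta}=2S+\sin\theta\cot\beta=\frac{1-S(1-\nu)^2}{\nu}.
\]
Consequently, for $0\le u\le1$,
\begin{align*}
\frac1{\sin\beta}\,\im\frac{e^{i\beta}}{1-u+ue^{i\theta}}
&=\frac{1-u\bigl(1-S(1-\nu)^2\bigr)/\nu}{1-4Su(1-u)}\\
&=1-\frac u\nu+\frac{Su\,(2u-1-\nu)^2}{\nu\bigl(1-4Su(1-u)\bigr)}\ \ge\ 1-\frac u\nu .
\end{align*}
By \eqref{rep}, $\im\bigl(e^{i\beta}r(ye^{i\theta})\bigr)\ge0$. Since $\beta+\arg r(ye^{i\theta})$ lies in $(-\pi,\pi)$, it must be nonnegative.
\end{proof}

The derivative $\beta'(\theta)=\nu/\bigl(\cos^2(\theta/2)+\nu^2\sin^2(\theta/2)\bigr)$ is strictly increasing, and $\beta(0)=0$, $\beta'(0)=\nu$, $\beta(\pi)\ge2\nu\pi$. So the equation $\beta(\theta)=2\nu\theta$ has a unique root $\theta_p$ in $(0,\pi]$, and
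\begin{equation}\label{beta}
\beta(\theta)<2\nu\theta\qquad(0<\theta<\theta_p).
\end{equation}
We have $\theta_2=\pi$, while for $p\ge3$ the equation reads $\tan(\theta_p/2)=p\tan(\theta_p/p)$. For example, $\theta_3\approx148.06^\circ$ and $\theta_4\approx141.06^\circ$. As $p\to\infty$, $\theta_p$ decreases to the root of $\tan(\theta/2)=\theta$ in $(0,\pi)$, which is about $133.56^\circ$.

\begin{theorem}\label{sector}
Let $p\ge2$, $k=m\ge1$ and $0<\theta\le\theta_p$, and put
\[
\chi(z)=\frac{1-z^{\pi/(2\theta)}}{1+z^{\pi/(2\theta)}} .
\]
If $x_0\ne0$ and $|\arg x_0^p|<\theta$, then the iteration \eqref{it} is well defined, converges to $\sect_p(x_0)$, and satisfies
\begin{equation}\label{secb}
|\chi(x_l^p)|\le|\chi(x_0^p)|^{(2m+1)^l},\qquad l\ge0 .
\end{equation}
For $m=1$ the iteration does not converge at $x_0=e^{i\theta_p/p}$. Hence $\theta_p$ is the largest angle valid for Halley's method, and the largest one valid for all $m\ge1$.
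\end{theorem}

\begin{proof}
By symmetry we may assume that $x_0$ lies in $\Sigma=\{x\ne0:|\arg x|<\nu\theta\}$. Let $\arg x=\nu\vartheta$ with $0<\vartheta<\theta$. Since $h(x)=x\,r(x^p)$, Lemma~\ref{angle} and \eqref{beta} give
\[
-\nu\vartheta<\nu\vartheta-\beta(\vartheta)\le\arg h(x)<\nu\vartheta .
\]
Also $h(\bar x)=\overline{h(x)}$, and $h(x)>0$ for $x>0$. So $h$ maps $\Sigma$ holomorphically into itself. The map $x\mapsto\chi(x^p)$ is conformal from $\Sigma$ onto $\DD$ and sends $1$ to $0$, and $h(x)-1$ has a zero of order $2m+1$ at $x=1$. Schwarz's lemma gives \eqref{secb}, and hence $x_l\to1$.

For $m=1$ we have
\[
r(z)=\frac{(p-1)z+p+1}{(p+1)z+p-1},\qquad r(e^{i\vartheta})=e^{-i\beta(\vartheta)}\quad(0\le\vartheta\le\pi).
\]
So $h$ interchanges the two distinct points $e^{\pm i\nu\theta_p}$.
\end{proof}

\textbf{Remark.} The convergence results carry over to matrices, whether diagonalizable or not. Let $V$ be the open set of starting values covered by Theorem~\ref{main} or, if $k=m$, by Theorem~\ref{sector}. By \eqref{bound} and \eqref{secb}, $h^{\circ l}\to\sect_p$ locally uniformly in $V$. If the spectrum of $A$ lies in $V$, the Cauchy integral formula shows that the iteration $X_{l+1}=h(X_l)$, $X_0=A$, converges to $\sect_p(A)$. Similarly, if $A$ has no eigenvalues in $(-\infty,0]$, the $p$th root iteration of \cite{lz},
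\[
X_{l+1}=X_lP(I-A^{-1}X_l^p)\,Q(I-A^{-1}X_l^p)^{-1},\qquad X_0=I,
\]
satisfies $X_l=A^{\nu}h^{\circ l}(A^{-\nu})$. It converges to $A^{1/p}$ whenever the spectrum of $A^{-\nu}$ lies in $V$.

\end{document}
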